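# Convergence in Measure of Penalty Multipliers for Optimal-Control Problems with a State Constraint of Finite Order

Claude

*Autonomous unpublished manuscript*

When a state constraint is replaced by an integral penalty, its multiplier is recovered as a weak\* limit of functions. We show that, along a convergent sequence of normal extremals of the penalized problems, these functions converge in measure to the density of the absolutely continuous part of the multiplier. The result concerns one constraint $G(t,x)\le\varphi(t)$ of finite order $r$, with $G$ and the maximized Hamiltonian of class $C^{2r}$. The bound $\varphi$ need only be lower semicontinuous, the contact set is arbitrary, and any convex nondecreasing penalties or barriers which approximate the constraint may be used. The nonsmooth penalty $k(G-\varphi)^+$ is, in addition, eventually exact at almost every time at which the density is positive. An example shows that Hölder continuity of the derivatives of $G$ of order $2r-1$ does not suffice.

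## 1. INTRODUCTION

In [14] Vinter and Pappas obtain a maximum principle for the problem

$$
(P)\qquad \min\Big\{\int_0^1 l(t,x,u)\,dt:\ \dot x=f(t,x,u),\ x(0)\in C_0,\ x(1)\in C_1,\ g(t,x(t))\le0\text{ on }I\Big\}.
$$

They pass through the problems $(P_k)$, in which the state constraint is dropped and the cost is

$$
\int_0^1 l(t,x,u)\,dt+k\int_I g^+(t,x(t))\,dt. \tag{1.1}
$$

The costate equation of $(P_k)$ contains a term $\beta_k(t)\,\partial_xg$. The selector $\beta_k$ equals $k$ where the constraint is violated, vanishes where it is slack, and lies in $[0,k]$ where it is tight. The multiplier $\nu$ of $(P)$ arises as a weak\* limit of such functions.

We ask whether the selectors converge *as functions*. They must concentrate if $\nu$ has a singular part. They might also oscillate: the trajectories could cross the boundary ever more rapidly, with $\beta_k$ alternating between $0$ and $k$.

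We show that oscillation does not occur for a single constraint $g=G(t,x)-\varphi(t)$ of order $r$, when $G$ and the maximized Hamiltonian are of class $C^{2r}$. Let $\nu=b\,dt+\nu^s$ be the Lebesgue decomposition. Along any convergent sequence of normal extremals, with trajectories $z_k$,

$$
\beta_k\to b\ \text{ in measure},\qquad |\beta_k-b|\,dt\to\nu^s\ \text{ weakly}^*. \tag{1.2}
$$

So weak\* convergence to an absolutely continuous multiplier is automatically convergence in $L^1$.

The problems $(P)$ and $(P_k)$ need not be equivalent for any $k$. Nevertheless, under the same hypotheses, $g(t,z_k(t))=0$ from some index onwards at almost every $t$ with $b(t)>0$. If the hypotheses hold uniformly along the whole extremals and $\varphi^{(2r)}$ is a finite measure, then also

$$
k\,\operatorname{meas}\{t\in I: g(t,z_k(t))>0\}\to\nu^s([0,1]). \tag{1.3}
$$

In that case the penalty performs the Lebesgue decomposition: the times of violation yield $\nu^s$, and the times on the boundary yield $b$. We prove (1.2) for general convex penalties and barriers as well.

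The proof compares the penalized and the limiting values of $G$. Their difference satisfies an equation of order $2r$ with a monotone nonlinearity. Near a Lebesgue point at which $b>0$, the multiplier acts as a nearly constant restoring force, and everything else is a measure of small density. An energy estimate shows that smallness of the difference at one scale implies smallness at the next. We descend through the scales until the shape of the penalty becomes visible, and at that scale we can estimate $\beta_k-b$ in the mean.

The general convergence theorems known to us give only weak convergence of state-constraint multipliers. Besides [14], see Malisani [12, Theorem 2.17] for the logarithmic barrier, where the multipliers of mixed constraints converge in $L^1$ and those of pure state constraints converge weakly\*. For the quadratic penalty in elliptic control, see Hintermüller and Kunisch [9]; estimates of the constraint violation are given in [10]. Dolgopolik [5] gives conditions under which integral penalties are exact. Hager [7] proves regularity of the multiplier for smooth first-order constraints, and Hermant [8] proves stability of boundary arcs for second-order constraints under strict complementarity. We need no assumption on the junctions, no strict complementarity and no second-order sufficient condition.

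Several ingredients are borrowed. The appearance of the multiplier in the derivative of order $2r$ underlies classical junction theory [11]. Energy estimates were used by Bernis [1] to produce zones where solutions of higher-order equations vanish. They replace here the $L^1$ contraction of Brezis and Strauss [2], which belongs to second-order equations. Iteration over scales is a standard device of regularity theory (see, e.g., [3]). Formula (1.3) resembles the recovery of a singular measure from the large values of its Cauchy integral [13].

## 2. NOTATION, ETC.

We write $s^+=\max\{s,0\}$ and $s^-=(-s)^+$. The indicator of a set $E$ is $1_E$, and its complement is $E^c$. Lebesgue measure is written $dt$ or $\operatorname{meas}$, and *a.e.* refers to it. An integrable function is identified with the measure of which it is the density. The total variation measure of $\pi$ is $|\pi|$.

The main estimates are no harder in several variables, so we allow $t\in\mathbb R^N$. The open ball is $B(t,\rho)$, and $B_\rho=B(0,\rho)$. The array of all derivatives of order $j$ is $\nabla^j$. In Sections 4 and 5, $C$ denotes constants depending only on $N$ and $r$.

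We use four standard facts; for the first three see [6].

**(F1)** Let $\nu=b\,dt+\nu^s$ and let $Z$ be measurable. For a.e. $t_0\in Z$, the measure $|\nu-b(t_0)dt|+1_{Z^c}dt$ gives mass $o(\rho^N)$ to $B(t_0,\rho)$.

**(F2)** A family of balls of bounded radii has a countable disjoint subfamily whose fivefold enlargements cover all the centres. Consequently, for a positive measure $\sigma$ and $\theta>0$,

$$
\operatorname{meas}\{\tau\in B(t_0,R):\sigma(B(\tau,\rho))>\theta\rho^N\text{ for some }\rho\le R\}\le C\theta^{-1}\sigma(B(t_0,2R)).
$$

**(F3)** The derivative of an a.e. differentiable function of one variable, or of a function in $W^{1,1}_{\rm loc}$, vanishes a.e. on the zero set of the function.

**(F4)** Let $N<2r$. On a ball, the Sobolev space $H^r$ embeds in $C^{0,1/2}$. If $(-\Delta)^ry$ is a finite measure, it therefore lies in $H^{-r}_{\rm loc}$, and $y\in H^r_{\rm loc}$ by interior elliptic regularity.

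A *penalty* is a proper, convex, nondecreasing, lower semicontinuous function $\psi:\mathbb R\to(-\infty,+\infty]$. Its subdifferential $\partial\psi$ is monotone and has nonnegative values.

The Poisson bracket is $\{F,F'\}=F_x\cdot F'_p-F_p\cdot F'_x$.

## 3. A CONVERGENCE THEOREM

In problem $(P)$ the state lies in $\mathbb R^n$, controls are measurable functions with $u(t)\in U(t)\subset\mathbb R^m$ a.e., and $I\subset[0,1]$ is closed. Given a penalty $\psi$, let $(P_\psi)$ be the problem without state constraint whose cost is

$$
\int_0^1 l(t,x,u)\,dt+\int_I\psi(g(t,x(t)))\,dt .
$$

The maximized Hamiltonian is

$$
H(t,x,p)=\sup_{u\in U(t)}\{p\cdot f(t,x,u)-l(t,x,u)\}.
$$

A (normal) *extremal* of $(P_\psi)$ consists of a control $v$, absolutely continuous functions $z,p$ and an integrable function $\beta$ such that, a.e.,

$$
\dot z=f,\qquad -\dot p=pf_x-l_x-\beta g_x,\qquad p\cdot f-l=H(t,z,p), \tag{3.1}
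$$

$$
\beta(t)\in\partial\psi(g(t,z(t)))\ \text{ for }t\in I,\qquad \beta(t)=0\ \text{ for }t\notin I. \tag{3.2}
$$

The data are evaluated at $(t,z(t),v(t))$. Boundary conditions will play no part.

Let $g(t,x)=G(t,x)-\varphi(t)$. Where the derivatives exist, define

$$
DF=F_t+\{F,H\},\qquad G_j=D^jG.
$$

A point of $[0,1]\times\mathbb R^n\times\mathbb R^n$ is *regular of order* $r\ge1$ if, on a neighbourhood of it, $G$ and $H$ are of class $C^{2r}$, the functions $G_0,\dots,G_{r-1}$ do not depend on $p$, and $\partial G_r/\partial p\ne0$. This is the Hamiltonian form of the usual requirement that the control first appear in the $r$th time derivative of $G$.

Let $(v_i,z_i,p_i,\beta_i)$ be an extremal of $(P_{\psi_i})$, $i=1,2,\dots$. Our hypotheses are as follows.

**(H1)** The functions $f$ and $l$ are continuously differentiable in $x$, $G$ is of class $C^1$, and $\varphi:[0,1]\to\mathbb R$ is lower semicontinuous.

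**(H2)** For each $c>0$ there are numbers $s_i(c)\to0$ such that $c\in\partial\psi_i(s_i(c))$ for all large $i$.

**(H3)** We have $z_i\to z$ uniformly, $p_i\to p$ a.e., and $\beta_i\,dt\to\nu=b\,dt+\nu^s$ weakly\* on $[0,1]$, where $g(t,z(t))\le0$ on $I$. Moreover $|\dot p_i|\le\alpha+K\beta_i$ for some integrable function $\alpha$ and number $K$.

**(H4)** For a.e. $t$ with $b(t)>0$, the point $(t,z(t),p(t))$ is regular of some order.

Define

$$
Z_i=\{t\in I:g(t,z_i(t))=0\},\qquad V_i=\{t\in I:g(t,z_i(t))>0\}.
$$

**Theorem 3.1.** *Assume* (H1)–(H4).

(a) *We have $(b-\beta_i)^+\to0$ in $L^1$, $|\beta_i-b|\,dt\to\nu^s$ weakly\*, and $\beta_i\to b$ in measure. If $\nu^s=0$, then $\beta_i\to b$ in $L^1$.*

(b) *Let $\psi_i(s)=k_is^+$ with $k_i\to\infty$. For a.e. $t$ with $b(t)>0$,*

$$
g(t,z_i(t))=0\ \text{ for all large }i,\qquad \beta_i(t)\to b(t).
$$

(c) *Let $\psi_i$ be as in* (b). *Suppose that all the points $(t,z_i(t),p_i(t))$ lie in a compact set of regular points of order $r$. Suppose also that $\varphi$ is continuous and that its distributional derivative of order $2r$ is a finite measure on $(0,1)$. Then*

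$$
\beta_i1_{Z_i}\to b\ \text{ in }L^1,\qquad k_i1_{V_i}\,dt\to\nu^s\ \text{ weakly}^*. \tag{3.3}
$$

(d) *Let $\psi_i(s)=\psi(k_is)/k_i$ with $k_i\to\infty$, where $\psi'$ exists on an open interval and maps it homeomorphically onto $(0,\infty)$. For a.e. $t$ with $b(t)>0$,*

$$
k_i\,g(t,z_i(t))\to(\psi')^{-1}(b(t)),\qquad \beta_i(t)\to b(t).
$$

Hypothesis (H2) says only that the penalties approximate the constraint. Part (d) includes the quadratic penalty, the exponential penalty and the logarithmic barrier. Hypothesis (H3) is what compactness supplies, after extraction of a subsequence, when the multipliers remain bounded. In Section 6 it is derived from conditions on the data.

The essential restriction is (H4). It concerns only the times which carry the absolutely continuous part of $\nu$, and it places no condition on $\varphi$ or $I$. It does not cover the merely Lipschitz data of [14], and Section 7 shows that the theorem is false in that generality. Nor does it cover boundary arcs along which $H$ has a corner. Note also that our extremals belong to the penalized problems themselves, without the Ekeland perturbation used in [14].

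## 4. PRELIMINARY LEMMAS

We begin with the equation satisfied by $G$ along an extremal. The sign of its last term comes from the convexity of $H$ in $p$.

**Lemma 4.1.** *Assume* (H1). *There are continuous functions $\Lambda$ and $a>0$ on the set of regular points of order $r$ with the following property. On any interval on which an extremal remains in this set, $w(t)=G(t,z(t))$ has a locally absolutely continuous derivative of order $2r-1$, and*

$$
(-1)^rw^{(2r)}=\Lambda(t,z,p)-a(t,z,p)\,\beta\quad\text{a.e.} \tag{4.1}
$$

*Proof.* For a.e. $t$, the nonnegative function

$$
(x,q)\mapsto H(t,x,q)-q\cdot f(t,x,v(t))+l(t,x,v(t))
$$

vanishes at $(z(t),p(t))$. Its gradient vanishes there too, so (3.1) gives $\dot z=H_p$ and $\dot p=-H_x+\beta G_x$. Hence, for $F$ of class $C^1$,

$$
\frac d{dt}F(t,z,p)=DF+\beta\{G,F\}. \tag{4.2}
$$

The function $G_j$ is of class $C^{2r-j}$. Put $c_{j,h}=\{G_j,G_h\}$. This vanishes if $j,h\le r-1$, since neither function then depends on $p$.

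Suppose that $q\le2r-2$ and that $c_{j,h}$ vanishes identically whenever $j+h=q$. Jacobi's identity gives

$$
0=Dc_{j,h}=c_{j+1,h}+c_{j,h+1}.
$$

Therefore $c_{0,q+1}=(-1)^jc_{j,q+1-j}$ for $0\le j\le q+1$. If $q+1\le2r-2$, one of these brackets has both indices at most $r-1$, and so all of them vanish. By induction from $q=0$,

$$
\{G,G_j\}=0\quad(j\le2r-2),\qquad \{G,G_{2r-1}\}=(-1)^{r-1}c_{r-1,r}.
$$

Write $\gamma=\partial G_{r-1}/\partial x$. Then $\partial G_r/\partial p=H_{pp}\gamma\ne0$. Since $H_{pp}$ is positive semidefinite,

$$
a:=c_{r-1,r}=\gamma\cdot H_{pp}\gamma>0.
$$

Repeated use of (4.2) now gives (4.1), with $\Lambda=(-1)^rG_{2r}$. ∎

For the rest of this section fix $N<2r$ and $0<\eta<1$. On an open set $J\subset\mathbb R^N$ consider a continuous function $y$, an integrable function $\Theta$ and a finite signed measure $\pi$ such that

$$
(-\Delta)^ry+\Theta=\pi \tag{4.3}
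$$

in the sense of distributions. We are also given a measurable set $Z$ and numbers $d_+,d_-\ge0$, and we put $d=\max\{d_+,d_-\}$. We assume that, a.e. on $J$,

$$
\Theta\ge-2,\qquad \Theta\le0\ \text{ if }y<0,\qquad \Theta\le2\eta\ \text{ if }y<d_+, \tag{4.4}
$$

and that, a.e. on $J\cap Z$,

$$
\Theta\ge0\ \text{ if }y>0,\qquad \Theta\ge-2\eta\ \text{ if }y>-d_-,\qquad |\Theta|\ge\eta/2\ \text{ if }|y|>d. \tag{4.5}
$$

The errors are collected in the measure

$$
\mu=|\pi|+1_{Z^c}\,dt.
$$

**Lemma 4.2.** *There is $\kappa\in(0,1)$, depending only on $N$ and $r$, with the following property. Put $\delta=\kappa\eta$. If* (4.3)–(4.5) *hold on $B_1$, with $|y|\le\delta$ and $\mu(B_1)\le\delta$, then*

$$
\int_{B_{1/2}}|y\Theta|\,dt\le C\delta^2,\qquad \sup_{B_{1/2}}|y|\le d+2^{-2r-1}\delta. \tag{4.6}
$$

*Proof.* The constants below do not depend on $\kappa$, which is chosen last. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. By (F4) the numbers

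$$
X_j=\|\chi^j\nabla^jy\|_{L^2(B_1)},\qquad 0\le j\le r,
$$

are finite, and $X_0\le C\delta$. Integration by parts gives

$$
X_j^2\le CX_{j-1}(X_{j+1}+X_j),\qquad 1\le j<r.
$$

Young's inequality and induction on $j$ show that $X_j\le\theta X_{j+1}+C_\theta X_0$ for every $\theta>0$. It follows that, for every $\theta>0$,

$$
X_j\le\theta X_r+C_\theta\delta,\qquad j<r. \tag{4.7}
$$

We may test (4.3) with $\chi^{2r}y$, because its mollifications converge both uniformly and in $H^r$. Since $|\nabla^{r-j}\chi^{2r}|\le C\chi^{r+j}$, Leibniz' rule yields

$$
X_r^2+\int\chi^{2r}y\Theta\,dt\le CX_r\sum_{j<r}X_j+\delta^2.
$$

By (4.4) and (4.5), $y\Theta\ge0$ on $Z$ and $y\Theta\ge-2\delta$ elsewhere. The set $B_1\setminus Z$ has measure at most $\delta$. Using (4.7), we obtain

$$
X_r^2+\int\chi^{2r}|y\Theta|\,dt\le C\delta^2.
$$

This proves the first inequality in (4.6). With (4.7) and (F4), it also shows that the $C^{0,1/2}$ norm of $y$ on $B_{1/2}$ is at most $C\delta$.

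Let $h=(|y|-d)^+$. On $Z$ we have $h\le2|y\Theta|/\eta$, and elsewhere $h\le\delta$. Thus

$$
\int_{B_{1/2}}h\,dt\le C\delta^2/\eta=C\kappa\delta.
$$

For $t\in B_{1/2}$ and $0<\rho\le1/2$, compare $h(t)$ with the mean of $h$ over $B(t,\rho)\cap B_{1/2}$. This gives

$$
h(t)\le C\delta\,(\rho^{1/2}+\kappa\rho^{-N}).
$$

Choose first $\rho$ and then $\kappa$ so that the right side is at most $2^{-2r-1}\delta$. ∎

From now on $\delta=\kappa\eta$. We iterate the last lemma.

**Lemma 4.3.** *Let* (4.3)–(4.5) *hold on $B(\tau,R)$. Suppose that $|y|\le\delta R^{2r}$ on this ball and that*

$$
\mu(B(\tau,\rho))\le\delta\rho^N,\qquad 0<\rho\le R.
$$

*Then:*

(i) $|y(\tau)|\le2^{2r+1}d$;

(ii) *if $d>0$, there is $\rho\in(0,R]$ with $\int_{B(\tau,\rho)}|\Theta|\,dt\le C\eta\rho^N$;*

(iii) *if $d=0$ and $\tau$ is a Lebesgue point of $\Theta$, then $|\Theta(\tau)|\le C\eta$.*

*Proof.* Call $\rho\in(0,R]$ *good* if $|y|\le\delta\rho^{2r}$ on $B(\tau,\rho)$. The radius $R$ is good. For a good radius put

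$$
\tilde y(t)=\rho^{-2r}y(\tau+\rho t),\qquad \tilde\Theta(t)=\Theta(\tau+\rho t),\qquad \tilde\pi(E)=\rho^{-N}\pi(\tau+\rho E).
$$

Put also $\tilde Z=(Z-\tau)/\rho$, $\tilde d_\pm=\rho^{-2r}d_\pm$ and $\tilde d=\rho^{-2r}d$. Lemma 4.2 applies to these data. It shows that $\rho/2$ is good whenever $\tilde d\le2^{-2r-1}\delta$.

Fix $\zeta\in C_c^\infty(B_{1/2})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/4}$. At every good radius,

$$
\Big|\int\zeta\tilde\Theta\,dt\Big|=\Big|\int\zeta\,d\tilde\pi-\int\tilde y\,(-\Delta)^r\zeta\,dt\Big|\le C\delta. \tag{4.8}
$$

If $d=0$, all the radii $2^{-j}R$ are good. Then $y(\tau)=0$, and (iii) follows from (4.8) as $j\to\infty$.

If $d>0$, repeated halving leads to a good radius $\rho$ at which $\tilde d>2^{-2r-1}\delta$. Then

$$
|y(\tau)|\le\delta\rho^{2r}\le2^{2r+1}d,
$$

which is (i). At this radius, (4.6) gives

$$
\int_{B_{1/2}\cap\{|\tilde y|\ge\tilde d\}}|\tilde\Theta|\,dt\le C\delta^2/\tilde d\le C\delta. \tag{4.9}
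$$

Suppose that $d=d_+$. By (4.4), $\tilde\Theta\le2\eta$ where $|\tilde y|<\tilde d$. Hence (4.9) gives $\int\zeta\tilde\Theta^+dt\le C\eta$.

Suppose instead that $d=d_-$. By (4.5), $\tilde\Theta\ge-2\eta$ at the points of $\tilde Z$ where $|\tilde y|<\tilde d$. On $B_1\setminus\tilde Z$, a set of measure at most $\delta$, we have $\tilde\Theta\ge-2$. Hence $\int\zeta\tilde\Theta^-dt\le C\eta$.

In either case (4.8) bounds the part of $\tilde\Theta$ of the opposite sign. So $\int\zeta|\tilde\Theta|\,dt\le C\eta$, and (ii) holds with the radius $\rho/4$. ∎

## 5. PROOF OF THEOREM 3.1

Write

$$
w_i(t)=G(t,z_i(t)),\qquad w(t)=G(t,z(t)),\qquad Z=\{t\in I:w(t)=\varphi(t)\}.
$$

Then $w_i\to w$ uniformly.

The measure $\nu$ is carried by $Z$. It clearly vanishes outside the closed set $I$. Near a point where $w<\varphi$, semicontinuity gives $w_i-\varphi\le-\theta$ for some $\theta>0$ and all large $i$. By (H2) and monotonicity, for each $c>0$ we eventually have $\beta_i\le c$ on this neighbourhood. So $\nu$ vanishes there.

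We first prove (a), (b) and (d) under a supplementary hypothesis.

**(H5)** For a.e. $t_0$ with $b(t_0)>0$ there are an integer $r>N/2$, a number $a_0>0$ and an integrable function $\Lambda_0$ with the following property. For each $\varepsilon>0$ there is an open ball $J$ about $t_0$ on which, for all large $i$,

$$
(-\Delta)^rw_i=\Lambda_i-a_i\beta_i,\qquad |\Lambda_i-\Lambda_0|\le\varepsilon,\qquad |a_i-a_0|\le\varepsilon, \tag{5.1}
$$

with $\Lambda_i$ measurable and $a_i$ continuous.

At present $N=1$, but we write the argument so that it applies on the closure of a smooth bounded domain in $\mathbb R^N$. Apart from (H2) and (H5), it uses only the convergence of $w_i$ and $\beta_i\,dt$, the inequality $w\le\varphi$ on $I$, the semicontinuity of $\varphi$, and (3.2) with $g=w_i-\varphi$.

### Proof Under Supplementary Hypothesis (H5)

Fix an interior point $t_0\in Z$ with $b_0:=b(t_0)>0$, and put

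$$
\sigma=\frac2{b_0}|\nu-b_0\,dt|+1_{Z^c}\,dt.
$$

After discarding a null set of such points, we may suppose that (H5) applies at $t_0$, that $t_0$ is a Lebesgue point of every $\beta_i$, and that (3.2) holds there for every $i$. By (F1) we may also suppose that

$$
\sigma(B(t_0,\rho))=o(\rho^N). \tag{5.2}
$$

Fix $\eta\in(0,1)$ and let $\delta=\kappa\eta$. Choose $\varepsilon\in(0,a_0/2]$ so small that

$$
\frac{2\varepsilon(1+b_0)}{a_0b_0}\operatorname{meas}B_1\le\frac\delta2,
$$

and let $J$ be the ball supplied by (H5). On $J$, for large $i$,

$$
|(-\Delta)^rw_i-\Lambda_0+a_0\beta_i|\le\varepsilon(1+\beta_i).
$$

Passing to the limit against test functions, we find that $(-\Delta)^rw$ is a measure on $J$, and that

$$
(-\Delta)^rw=\Lambda_0-a_0\nu+\pi_0,\qquad |\pi_0|\le\varepsilon(dt+\nu). \tag{5.3}
$$

For large $i$ define

$$
y_i=\frac{w_i-w-s_i(b_0)}{a_0b_0},\qquad \Theta_i=\frac{a_i}{a_0}\Big(\frac{\beta_i}{b_0}-1\Big),
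$$

$$
d_{i,+}=\frac{s_i((1+\eta)b_0)-s_i(b_0)}{a_0b_0},\qquad d_{i,-}=\frac{s_i(b_0)-s_i((1-\eta)b_0)}{a_0b_0}.
$$

The last two numbers are nonnegative, by monotonicity of $\partial\psi_i$. Let $d_i$ be the larger.

We check (4.4) and (4.5). On $I$ we have $w_i-\varphi\le w_i-w$, with equality on $Z$, and outside $I$ we have $\beta_i=0$. Monotonicity therefore gives, for $c=b_0$ and $c=(1\pm\eta)b_0$,

$$
\begin{aligned}
w_i-w<s_i(c)&\ \Longrightarrow\ \beta_i\le c&&\text{a.e. on }J,\\
w_i-w>s_i(c)&\ \Longrightarrow\ \beta_i\ge c&&\text{a.e. on }J\cap Z.
\end{aligned}
$$

Since $\beta_i\ge0$ and $1/2\le a_i/a_0\le2$, these implications yield (4.4) and (4.5).

By (5.1) and (5.3), Eq. (4.3) holds with the measure $\pi_i$ given by

$$
a_0b_0\,\pi_i=(\Lambda_i-\Lambda_0)\,dt+(a_0-a_i)b_0\,dt+a_0(\nu-b_0\,dt)-\pi_0.
$$

Thus

$$
a_0b_0|\pi_i|\le2\varepsilon(1+b_0)\,dt+2a_0|\nu-b_0\,dt|.
$$

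For every ball contained in $J$, the corresponding error measure therefore satisfies

$$
\mu_i(B(\tau,\rho))\le\tfrac12\delta\rho^N+\sigma(B(\tau,\rho)). \tag{5.4}
$$

The right side does not depend on $i$.

For $R$ with $B(t_0,2R)\subset J$, set

$$
E_R=\{\tau\in B(t_0,R):\sigma(B(\tau,\rho))\le\tfrac12\delta\rho^N\text{ for all }\rho\le R\}.
$$

By (5.2) and (F2), for all sufficiently small $R$,

$$
t_0\in E_R,\qquad \operatorname{meas}(B(t_0,R)\setminus E_R)\le\eta R^N. \tag{5.5}
$$

Fix such an $R$. Since $y_i\to0$ uniformly, $|y_i|\le\delta R^{2r}$ on $J$ for all large $i$. For these $i$, (5.4) shows that Lemma 4.3 applies at every point of $E_R$.

*Assertions* (b) *and* (d). Part (i) of Lemma 4.3 at $t_0$ gives, for large $i$,

$$
|w_i(t_0)-\varphi(t_0)-s_i(b_0)|\le2^{2r+1}\big[s_i((1+\eta)b_0)-s_i((1-\eta)b_0)\big]. \tag{5.6}
$$

In case (b), $s_i(c)=0$ as soon as $k_i>c$. So $w_i(t_0)=\varphi(t_0)$ for large $i$. Part (iii) of the lemma gives $|\beta_i(t_0)-b_0|\le C\eta b_0$ for large $i$. As $\eta$ is arbitrary, (b) follows.

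In case (d), $s_i(c)=(\psi')^{-1}(c)/k_i$. Multiply (5.6) by $k_i$, let $i\to\infty$, and then let $\eta\to0$. We obtain

$$
k_i(w_i(t_0)-\varphi(t_0))\to(\psi')^{-1}(b_0).
$$

Now (3.2) and the continuity of $\psi'$ give $\beta_i(t_0)\to b_0$.

*Assertion* (a). We claim that, for large $i$,

$$
\int_{E_R}|\Theta_i|\,dt\le C\eta R^N. \tag{5.7}
$$

If $d_i=0$, this follows from Lemma 4.3(iii). If $d_i>0$, part (ii) supplies a radius $\rho_\tau$ for each $\tau\in E_R$. Apply (F2) to the balls $B(\tau,\rho_\tau/5)$. The selected balls are disjoint and lie in $B(t_0,2R)$, so that $\sum\rho_\tau^N\le CR^N$. Their enlargements $B(\tau,\rho_\tau)$ cover $E_R$, and summation gives (5.7).

We have $|\beta_i-b_0|\le2b_0|\Theta_i|$ and $(b_0-\beta_i)^+\le b_0$. Hence (5.5) and (5.7) imply

$$
\limsup_{i\to\infty}\int_{B(t_0,R)}(b-\beta_i)^+dt\le C\eta b_0R^N+\int_{B(t_0,R)}|b-b_0|\,dt. \tag{5.8}
$$

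The functions $(b-\beta_i)^+$ lie between $0$ and $b$, so they form a weakly precompact set in $L^1$. Let $q$ be the weak limit of a subsequence. Divide (5.8) by $R^N$, let $R\to0$, and then let $\eta\to0$. This shows that $q(t_0)=0$ if $t_0$ is a Lebesgue point of $q$. Thus $q=0$ a.e. where $b>0$. It also vanishes where $b=0$, since $0\le q\le b$. The functions being nonnegative, we conclude that $(b-\beta_i)^+\to0$ in $L^1$.

The identity

$$
|\beta_i-b|=\beta_i-b+2(b-\beta_i)^+
$$

now shows that $|\beta_i-b|\,dt\to\nu^s$ weakly\*. In particular, $\beta_i\to b$ in $L^1(F)$ for every closed set $F$ with $\nu^s(F)=0$. Since $\nu^s$ is singular, such sets can be chosen with complement of arbitrarily small Lebesgue measure. This proves (a).

### Removal of Supplementary Hypothesis (H5)

We show that (H5) follows from the other hypotheses. For a.e. $t_0\in(0,1)$ with $b(t_0)>0$, the point $(t_0,z(t_0),p(t_0))$ is regular, $p_i(t_0)\to p(t_0)$, and $\nu(\{t_0\})=0$. By (H3),

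$$
\limsup_{i\to\infty}\ \sup_{|t-t_0|\le\rho}|p_i(t)-p(t_0)|\le\int_{t_0-\rho}^{t_0+\rho}\alpha\,dt+K\nu([t_0-\rho,t_0+\rho]),
$$

and the right side tends to zero with $\rho$. So, on a sufficiently short interval about $t_0$ and for all large $i$, the extremals remain in any prescribed neighbourhood of the regular point. Lemma 4.1 gives (5.1), where $a_0$ and the constant $\Lambda_0$ are the values of $a$ and $\Lambda$ at that point.

It remains to prove (c). Under its assumptions (4.1) holds on all of $[0,1]$, with $\Lambda$ and $1/a$ bounded independently of $i$. Let $\varphi_*\in L^1$ be the density of the absolutely continuous part of $\varphi^{(2r)}$. Applying (F3) successively $2r$ times to $w_i-\varphi$, we obtain $w_i^{(2r)}=\varphi_*$ a.e. on $Z_i$. Hence

$$
0\le\beta_i1_{Z_i}\le K_1(1+|\varphi_*|) \tag{5.9}
$$

with $K_1$ independent of $i$.

Now $\beta_i=\beta_i1_{Z_i}+k_i1_{V_i}$, and $\operatorname{meas}V_i\to0$ because the integrals of the $\beta_i$ are bounded. By (a), $\beta_i1_{Z_i}\to b$ in measure. By (5.9), the convergence takes place in $L^1$. Subtraction from $\beta_i\,dt\to\nu$ completes the proof of (3.3). ∎

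## 6. DIRECTLY VERIFIABLE HYPOTHESES

We give two settings in which the conclusions follow from conditions on the data alone. Throughout this section $k_i\to\infty$, and the sequence of penalties is one of

$$
\psi_i(s)=k_is^+,\qquad \psi_i(s)=\tfrac12k_i(s^+)^2. \tag{6.1}
$$

Consider first problem $(P)$ with $U(t)=\mathbb R^m$, $I=[0,1]$, $C_0=\{c_0\}$, $C_1=\mathbb R^n$, and

$$
f=f_0(x)+\sum_{j=1}^mu_jf_j(x),\qquad l=l_0(x)+\tfrac12|u|^2,\qquad g=G(x)-\varphi(t).
$$

Let $L_j$ denote differentiation along $f_j$. Assume the following.

**(V1)** The functions $f_0,\dots,f_m,l_0,G$ are of class $C^{2r}$, the $f_j$ are globally Lipschitz continuous, and $l_0\ge0$.

**(V2)** We have $L_jL_0^qG\equiv0$ for $j\ge1$ and $0\le q\le r-2$, and the vector $A=(L_jL_0^{r-1}G)_{j=1}^m$ vanishes nowhere.

**(V3)** The function $\varphi$ is continuous, $G(c_0)<\varphi(0)$, and $(P)$ has a feasible pair of finite cost.

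If the dynamics and $G$ are linear, (V2) holds for some $r$ unless the control has no influence on $G$.

**Corollary 6.1.** *Assume* (V1)–(V3) *and* (6.1). *Each problem $(P_{\psi_i})$ has a solution, and each solution belongs to an extremal. Every sequence of solutions has a subsequence for which* (H1)–(H4) *hold, with $z$ an optimal trajectory of $(P)$.*

*Along this subsequence, assertion* (a) *of Theorem 3.1 holds, together with* (b) *for the first penalty and* (d) *for the second. For the first penalty,* (3.3) *holds if $\varphi^{(2r)}$ is a finite measure.*

*Proof.* Here

$$
H=p\cdot f_0+\tfrac12\sum_{j=1}^m(p\cdot f_j)^2-l_0.
$$

By (V2), $G_q=L_0^qG$ for $q<r$, and $\nabla G_{r-1}\cdot\partial G_r/\partial p=|A|^2>0$. So every point is regular of order $r$.

For this system, weak convergence of controls in $L^2$ implies uniform convergence of trajectories. The direct method therefore gives solutions $(v_i,z_i)$. Their penalized costs do not exceed $\inf\{P\}$. After extraction of a subsequence, $v_i\to v$ weakly in $L^2$ and $z_i\to z$ uniformly. The bound on the penalty terms gives $g(t,z(t))\le0$ a.e., hence everywhere by continuity. By lower semicontinuity of the cost, $(v,z)$ solves $(P)$.

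Apply Clarke's maximum principle [4], as in [14, Lemma 4.1], with controls restricted by $|u-v_i(t)|\le1$. The right endpoint is free, so we obtain a normal costate with $p_i(1)=0$, and a selector $\beta_i$. The function maximized is concave in $u$. Its maximum is therefore global, and $v_{i,j}=p_i\cdot f_j(z_i)$. This gives the extremals.

To bound the integrals of the $\beta_i$, consider the linearized equation

$$
\dot\xi=f_x(z_i,v_i)\xi+\sum_{j=1}^m\omega_jf_j(z_i),\qquad \xi(0)=0.
$$

By (V2), the derivatives of $e=\nabla G(z_i)\cdot\xi$ of orders $q<r$ are $\nabla G_q(z_i)\cdot\xi$, and

$$
e^{(r)}=M_i(t)\cdot\xi+A(z_i)\cdot\omega,
$$

where the $M_i$ are bounded in $L^2$. Choose the feedback

$$
\omega=\frac{A(z_i)}{|A(z_i)|^2}\,(1-M_i\cdot\xi).
$$

Then $e=t^r/r!$. By Gronwall's inequality, $\xi$ is bounded uniformly and $\omega$ is bounded in $L^2$, independently of $i$. Integrating the derivative of $p_i\cdot\xi$, we find

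$$
\int_0^1\frac{t^r}{r!}\,\beta_i\,dt=-\int_0^1\big(\nabla l_0(z_i)\cdot\xi+v_i\cdot\omega\big)\,dt.
$$

The right side is bounded. By (V3), $\beta_i$ vanishes on a fixed neighbourhood of $0$ for large $i$. So the $\beta_i$ are bounded in $L^1$.

Gronwall's inequality now bounds the $p_i$ uniformly, and hence the $v_i$. Therefore $|\dot p_i|\le K(1+\beta_i)$. Weak\* compactness and Helly's theorem give (H3) for a subsequence. Since the extremals lie in a compact set, all the assertions follow from Theorem 3.1. ∎

The second setting is elliptic. Let $\Omega\subset\mathbb R^N$, $N\le3$, be a smooth bounded domain. Let $w_d\in L^2(\Omega)$ and $\lambda>0$, and let $\varphi\in C(\bar\Omega)$ be positive on $\partial\Omega$. Consider

$$
\min\Big\{\tfrac12\int_\Omega\big((w-w_d)^2+\lambda u^2\big)\,dt:\ -\Delta w=u,\ w\in H^2\cap H_0^1,\ w\le\varphi\Big\}.
$$

Let $w$ be the solution, and let $\nu=w_d-w-\lambda\Delta^2w$ be its multiplier. Let $w_i$ be the solution when the inequality is replaced by the cost term $\int_\Omega\psi_i(w-\varphi)\,dt$. There is a selector $\beta_i\in\partial\psi_i(w_i-\varphi)$ such that

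$$
\int_\Omega\big(\lambda\Delta w_i\,\Delta\xi+(w_i-w_d+\beta_i)\xi\big)\,dt=0,\qquad \xi\in H^2\cap H^1_0. \tag{6.2}
$$

**Corollary 6.2.** *For this problem and the penalties* (6.1), *assertion* (a) *of Theorem 3.1 holds on $\bar\Omega$ for the whole sequence. With $w_i-\varphi$ in place of $g(t,z_i(t))$, so does* (b) *for the first penalty and* (d) *for the second. For the first penalty,* (3.3) *holds if $\varphi\in W^{4,1}(\Omega)$.*

*Proof.* There are $\bar w\in C_c^\infty(\Omega)$ and $\theta>0$ with $\bar w\le\varphi-\theta$. So the $w_i$ are bounded in $H^2$, which embeds compactly in $C(\bar\Omega)$. As in the preceding proof, every limit solves the constrained problem. By uniqueness, $w_i\to w$ uniformly.

Take $\xi=w_i-\bar w$ in (6.2). Since $\xi\ge\theta$ wherever $\beta_i>0$, the $\beta_i$ are bounded in $L^1$. They vanish on a fixed neighbourhood of $\partial\Omega$ for large $i$. Hence (6.2) gives $\beta_i\,dt\to\nu$ weakly\*.

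Hypothesis (H5) holds with

$$
r=2,\qquad a_i=a_0=1/\lambda,\qquad \Lambda_i=(w_d-w_i)/\lambda,\qquad \Lambda_0=(w_d-w)/\lambda.
$$

The first part of Section 5 therefore gives (a), (b) and (d).

Finally, $w_i\in H^4_{\rm loc}$ by interior regularity. If $\varphi\in W^{4,1}$, then (F3) gives $\beta_i=w_d-\varphi-\lambda\Delta^2\varphi$ a.e. on $Z_i$. This replaces (5.9), and (3.3) follows as before. ∎

## 7. A COUNTEREXAMPLE

The theorem requires no smoothness of $\varphi$. In contrast, the smoothness required of $G$ cannot be lowered on the Hölder scale.

**Proposition 7.1.** *For each $r\ge1$ there is a convex problem $(P)$ with linear dynamics, and there are solutions of the problems $(P_k)$, $k=7,8,\dots$, whose extremals satisfy* (H1)–(H3) *and have the following properties.*

(i) *The function $G$ is affine in $x$ and locally of class $C^{2r-1,\gamma}$ for every $\gamma<1$.*

(ii) *For $t>2/3$ the Hamiltonian is a polynomial and the constraint has order $r$.*

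(iii) *We have $b=1_{[2/3,1]}$, but $\beta_k\to0$ in measure.*

*Proof.* Let $n_j=2^{j^2}$ and

$$
Q(t)=\sum_{j\ge1}4^jn_j^{-1}\operatorname{dist}(n_jt,2\mathbb Z).
$$

This function is Hölder continuous with every exponent $\gamma<1$, because $\sum4^jn_j^{\gamma-1}<\infty$.

It is not Lipschitz continuous on any set $E$ of positive measure. Indeed, on each interval $[h/n_j,(h+1)/n_j]$, $h\in\mathbb Z$, the sum of the first $j$ terms is affine, with slope of modulus at least $\frac23\,4^j$. The remainder is $o(4^j/n_j)$. For large $j$, the density theorem gives one such interval containing two points of $E$ at distance at least $1/(2n_j)$. The corresponding difference quotients are unbounded.

Choose $W$ with $W^{(2r-1)}=Q$. Take the state $(x_0,x_1,\dot x_1,\dots,x_1^{(r-1)})$, with

$$
\dot x_0=0,\qquad x_1^{(r)}=u\in\mathbb R.
$$

The constant $x_0$ is free, the other components vanish initially, and the terminal state is free. Let $I=[0,1/3]\cup[2/3,1]$ and $\varphi=0$. Put

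$$
G=x_0-t\quad(t\le1/3),\qquad G=x_1+W(t)x_0\quad(t\ge2/3),
$$

and join these expressions by a smooth partition of unity in $t$. The cost is

$$
\tfrac12\int_0^1u^2\,dt-x_0-\int_{2/3}^1G\,dt.
$$

Since $x_0$ is constant, $W$ may be replaced in the cost by its mean over $[2/3,1]$. Then (i) and (ii) hold. Feasibility forces $x_0\le0$, so the solution of $(P)$ is zero.

The cost of $(P_k)$ is

$$
\tfrac12\int_0^1u^2\,dt+\Big[k\int_0^{1/3}(x_0-t)^+dt-x_0\Big]+\int_{2/3}^1(kG^+-G)\,dt. \tag{7.1}
$$

It is convex and coercive, so it has a minimizer, and the minimum is at most zero. The last term is nonnegative. The bracket is at least $-1/(2k)$, and it is positive unless $0\le x_0\le2/k$. Hence a minimizer satisfies

$$
0\le x_0\le2/k,\qquad \int_0^1u^2\,dt\le1/k.
$$

The optimality conditions are

$$
\int_0^1u\,\xi^{(r)}dt+\int_{2/3}^1(\beta_k-1)\xi\,dt=0 \tag{7.2}
$$

for smooth $\xi$ whose derivatives of orders $0,\dots,r-1$ vanish at $0$, and

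$$
\int_0^{1/3}\beta_k\,dt+\int_{2/3}^1(\beta_k-1)W\,dt=1. \tag{7.3}
$$

By (7.2), $\beta_k\,dt\to dt$ weakly\* on $[2/3,1]$. By (7.3), the mass on $[0,1/3]$ tends to $1$, and it is carried by $[0,2/k]$. So $\nu$ is the sum of $1_{[2/3,1]}dt$ and a unit atom at $0$. The costates solve linear equations with zero terminal value, and (H3) follows.

We have $x_0\ne0$. Otherwise (7.1) would force $u=0$. Then $\beta_k=1$ on $[2/3,1]$ by (7.2), while $\beta_k=0$ a.e. on $[0,1/3]$, contrary to (7.3).

By (7.2), $(-1)^rx_1^{(2r)}=1-\beta_k$ on $(2/3,1)$. So $x_1^{(2r-1)}$ is Lipschitz continuous there. If $x_1+Wx_0$ vanished on a subset of positive measure, (F3) would give $Q=-x_1^{(2r-1)}/x_0$ a.e. on that subset, which is impossible.

Consequently $\beta_k$ takes only the values $0$ and $k$, almost everywhere. Its integral is bounded, so $\beta_k\to0$ in measure. ∎
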